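# Checkerboard Symmetry and Hierarchical Species Sampling: With a Characterization of the Poisson Hierarchical Indian Buffet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical species sampling models explain grouped counts through an unobserved layer: the tables of the Chinese restaurant franchise, or the latent operational taxonomic units (OTUs) of the Poisson Hierarchical Indian Buffet Process (PHIBP). We determine exactly what this layer assumes about the data. For a partially exchangeable array with infinitely many groups and species, the layer exists if and only if the law of the counts is unchanged when two groups exchange singletons of species otherwise absent from both. Its law is then unique. With $R$ species in all and sample sizes $n_j$, the representation holds up to a total variation error of $3\sum_j n_j^2/R$, and the order $1/R$ is optimal. Among homogeneous completely random vectors, the same symmetry singles out the PHIBP, with drifts allowed. If the groups share species and doubletons may also be exchanged, the groups are conditionally independent Dirichlet processes. We also extend the Hansen–Pitman theorem to base measures with atoms, and give a consistent test of the whole hierarchical class that is valid in finite samples.

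## 1. Introduction

Counts of species, words or genetic variants collected in several groups are often modeled by a hierarchy of discrete random measures. The hierarchical Dirichlet process (HDP) [23], its Pitman–Yor and normalized random measure versions [5], and hierarchical species sampling models [2] all follow one recipe. The observations in a group sit at latent tables, and each table draws its species from a distribution shared by the groups.

The PHIBP of James, Lee and Pandey [16] applies this recipe to absolute abundances and reads the tables as OTUs within a species. Its posterior and prediction formulas, its proposed use for strain-level analysis, and the duality theory of [15] all pass through this hidden layer. Typically only species totals are recorded. What does positing the layer assume about those totals? Does their law determine it, and could they refute it?

We answer these questions with a representation theorem of de Finetti type (Theorem 3.2):

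> *A partially exchangeable array with infinitely many groups and species is a Chinese restaurant franchise if and only if its law is invariant under swapping checkerboards of singletons. The joint law of the base measure and the table frequencies is unique.*

The condition involves finite samples only. It mentions no latent variable or parameter, and the groups need not be exchangeable with one another. The theorem follows from a quantitative version that is sharp in the number of species (Theorem 3.1). We then locate the two principal models within this class. Complete randomness leads to the PHIBP (Theorem 4.1), and a second swap leads to Dirichlet hierarchies (Theorem 4.2).

For one population, Kingman [18] represented all exchangeable partitions. The closest result to ours is that of Hansen and Pitman [12]: an exchangeable sequence whose new values come from a fixed *nonatomic* distribution is a species sampling sequence. In that setting tables and species coincide, so the tables are visible. Sharing across groups requires atoms, and atoms hide the tables. Bassetti and Ladelli [3] study general base measures, taking the representation as their starting point. Corollary 3.1 supplies the converse.

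Sufficientness postulates select particular families through their prediction rules; see [20] for the Dirichlet process and [1] for Gibbs-type priors and hierarchical generalizations. The multivariate species sampling models of [10] form a wider class, which includes nested and additive priors as well as hierarchical ones. Catalano and Del Sole [6] compute the Laplace exponent of a hierarchy of completely random measures and prove identifiability within that family.

The swap itself is classical for presence–absence matrices [4, 7]. Lauritzen [19] showed that a row- and column-exchangeable binary array whose probabilities depend only on its margins is a mixture of Rasch models. We apply the swap to counts, where it never moves an entry larger than one. The main task is to show that it nevertheless governs all the larger entries.

Section 2 explains the ideas informally. Sections 3–5 state the results, and Appendix A proves them. We write $[n]$ for $\{1,\dots,n\}$ and $d_{\rm TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

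## 2. A Symmetry for Sparse Count Tables

### 2.1. Checkerboards

Arrange microbiome data with communities as rows and species as columns. Suppose two rows and two columns display the pattern on the left:

$$
\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\longleftrightarrow\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Checkerboard symmetry says that changing this pattern to the one on the right, with every other count fixed, gives an equally likely dataset. The two species may have very different abundances elsewhere, and the two communities may differ in depth and evenness.

This is a real restriction. Suppose the communities come from two habitats with disjoint species pools. A swap can then move a read into a habitat where its species cannot occur.

Every franchise has the symmetry. A singleton read must sit alone at its table, so the swap merely exchanges two draws from the shared distribution.

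### 2.2. How Rare Species Expose the Tables

For the converse we must construct tables where none were given. If tables existed, a very rare species would seldom be served at two of them, and its reads would display a single table.

We therefore go through the sample in order. Whenever a read would open a table, we swap it with a read of a rare species from another community. The later reads that follow it to the rare species form its table. The displaced species end up as single reads in different communities, where the symmetry makes them exchangeable. They become the dishes.

## 3. The Hierarchical Representation

Species carry tags in $\Omega=[0,1]$. Other Polish tag spaces reduce to this one by a Borel embedding. Let $X=(X_{j,i})_{j,i\ge1}$ be partially exchangeable. That is, given random probability measures $(P_j)$, the reads are independent with $X_{j,i}\sim P_j$.

A *design* $\mathbf n=(n_j)$ is a finitely supported sequence of nonnegative integers, and its sample is $X^{\mathbf n}=(X_{j,i}:i\in[n_j])$. Let $R\in\{1,2,\dots,\infty\}$ be the number of distinct species in the whole array.

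**Definition 3.1.** Let $c\ge1$, $j\ne v$ and $n_j,n_v\ge c$. The sample has a *$c$-checkerboard* at $(j,v)$ if

$$
X_{j,1}=\dots=X_{j,c}=x,\qquad X_{v,1}=\dots=X_{v,c}=y,\qquad x\ne y,
$$

and neither $x$ nor $y$ occurs among the other sampled reads of groups $j$ and $v$. Let $\chi^{(c)}_{j,v}$ be the involution that exchanges these reads when there is such a checkerboard, and otherwise does nothing. The array is *$c$-symmetric* if

$$
\chi^{(c)}_{j,v}(X^{\mathbf n})\overset d=X^{\mathbf n}\qquad\text{for all such }\mathbf n,j,v.
$$

It is *checkerboard symmetric* if it is $1$-symmetric.

By partial exchangeability, the positions of the exchanged reads within their groups are immaterial. Put $\nabla=\{p_1\ge p_2\ge\dots\ge0:\sum_kp_k\le1\}$.

**Definition 3.2.** The array is *hierarchical* if its law is generated by

$$
P_j=\sum_{k\ge1}p_{j,k}\,\delta_{w_{j,k}}+\Big(1-\sum_{k\ge1}p_{j,k}\Big)P_0,\qquad j\ge1. \tag{3.1}
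$$

Here the random probability measure $P_0$ and the weights $\mathbf p=(p_j)\in\nabla^{\mathbb N}$ have an arbitrary joint law. Given $(P_0,\mathbf p)$, the $w_{j,k}$ are iid with law $P_0$. We write $\mathscr H_{\mathbf n}$ for the set of laws of $X^{\mathbf n}$ under hierarchical arrays.

Equivalently, given $(P_0,\mathbf p)$, the groups are seated by independent Kingman paintbox partitions $\Pi_j$ with frequencies $p_j$. Every table then receives an independent dish from $P_0$.

A *seating* $\pi=(\pi_j)$ of a design consists of a partition of each $[n_j]$. Tables within a group are numbered by their least elements, and $\pi_j(i)$ is the table of read $i$. For dishes $a=(a_{j,k})$, write $a\circ\pi=(a_{j,\pi_j(i)})_{j,i}$. Let $\nu^\pi$ be the law of $a\circ\pi$ when the dishes are iid $\nu$. A hierarchical array satisfies

$$
\mathbb P(X^{\mathbf n}\in\cdot\mid P_0=\nu)=\sum_\pi q_\nu(\pi)\,\nu^\pi , \tag{3.2}
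$$

where $q_\nu$ is the conditional law of the seating.

### 3.1. The seating construction

The following coupling makes Section 2.2 exact. It uses only finitely many groups.

**Proposition 3.1.** *Let $X$ be checkerboard symmetric with values in a finite set, and fix a design $\mathbf m$. Let $W=(W_{j,k}:k\in[m_j])$ consist of the first reads of $\sum_jm_j$ further, distinct groups. Fix species $b=(b_{j,k})$, called probes, which are distinct for each fixed $j$ and satisfy $\mathbb P(W=b)>0$. Conditionally on $W=b$, one can couple $X^{\mathbf m}$ with a seating $\Pi$ and dishes $\mathbf a$ having the following properties.*

1. **Joint law.** *The dishes are admissible, meaning that $\mathbf a_{j,k}\notin\{b_{j,1},\dots,b_{j,k-1}\}$ for every table. For each seating $\pi$ and admissible $a$,*
$$
\mathbb P(\Pi=\pi,\ \mathbf a=a\mid W=b)=\frac{\mathbb P(X^{\mathbf m}=b\circ\pi,\ W=b^a)}{\mathbb P(W=b)}, \tag{3.3}
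$$
*where $b^a$ is $b$ with $b_{j,k}$ replaced by $a_{j,k}$ for every table $(j,k)$ of $\pi$.*

2. **Recovery of the reads.** *If $X_{j,i}\notin\{b_{j,1},\dots,b_{j,i}\}$, then $X_{j,i}=\mathbf a_{j,\Pi_j(i)}$.*

The right side of (3.3) involves only observable events. In its numerator, the probes appear in the sample and the dishes appear in the other groups.

### 3.2. A sharp bound in the number of species

The seating above need not be exchangeable. A suitable random order of the probes makes it exactly so, and gives the next result.

**Theorem 3.1.**

1. **Upper bound.** *For every checkerboard symmetric array and every design, with $1/\infty=0$,*
$$
\min_{\mu\in\mathscr H_{\mathbf n}}d_{\rm TV}\big(\mathcal L(X^{\mathbf n}),\mu\big)\le3\,\mathbb E[1/R]\sum_jn_j^2 .
$$

2. **Lower bound.** *For each integer $R\ge12$, there is a checkerboard symmetric array with exactly $R$ species for which this distance is at least $1/(26R)$ when $\mathbf n=(3,1,1,1)$.*

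Thus exact representation can fail with finitely many species, and the order $1/R$ cannot be improved. We make no optimality claim about the dependence on $\mathbf n$.

### 3.3. The representation theorem

We now state the main result.

**Theorem 3.2.** *Let $X$ be partially exchangeable, with $R=\infty$ almost surely.*

1. **Existence.** *$X$ is hierarchical if and only if it is checkerboard symmetric.*

2. **Uniqueness.** *In that case $P_0$ is the almost sure weak limit of $J^{-1}\sum_{j\le J}\delta_{X_{j,1}}$, and the law of $X$ determines the law of $(P_0,\mathbf p)$.*

3. **Recovery of the tables.** *For almost every $\nu$ the following holds. Let $\pi$ be a seating with $r$ tables in all, and let $A_1,\dots,A_r$ be disjoint sets of positive $\nu$-measure. Let $E_\pi$ be the event that, for each $s$, the reads indexed by the $s$th table lie in $A_s$. Then*
$$
0\le\frac{\mathbb P(E_\pi\mid P_0=\nu)}{\prod_s\nu(A_s)}-q_\nu(\pi)\le\max_s\nu(A_s). \tag{3.4}
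$$

**Remark 3.1.** If the groups are also exchangeable, uniqueness makes $(p_j)$ exchangeable given $P_0$. By de Finetti's theorem the $p_j$ are then conditionally iid. This is the usual hierarchy, with a prior on its hyperparameters.

The theorem also removes the nonatomicity assumption from the representation of [12].

**Corollary 3.1.** *Let $\nu$ be any probability measure with infinite support, and let $(X_i)$ be exchangeable with $X_1\sim\nu$. The following are equivalent.*

1. *For each $n$ there is a function $g_n$ such that, outside $\{X_1,\dots,X_n\}$,*
$$
\mathbb P(X_{n+1}\in dx\mid X_1,\dots,X_n)=g_n(X_1,\dots,X_n)\,\nu(dx).
$$

2. *The directing measure has the law of $\sum_kp_k\delta_{w_k}+(1-\sum_kp_k)\nu$, where the $w_k$ are iid $\nu$ and independent of a random $p\in\nabla$.*

### 3.4. Interpretations in the microbiome setting

The content of a hierarchy is a statement about zeros. Suppose the meta-community composition $P_0$ is known, and species $x$ and $y$ are both missing from a community's sample. The odds that its next read is $x$ rather than $y$ are then $P_0\{x\}:P_0\{y\}$, whatever else was found there. This one restriction forces each local abundance to be a sum of latent OTU abundances, plus a part proportional to $P_0$.

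The law of these OTUs is determined by the law of the counts, and (3.4) shows that rare species carry the information. This is a statistical statement. Whether the OTUs correspond to biological strains is a separate question.

## 4. Characterizations of the PHIBP and of Dirichlet Hierarchies

### 4.1. Mixed Poisson sampling and the PHIBP

Let $(B_j)_{j\ge1}$ be random measures with total masses $T_j\in(0,\infty)$ almost surely. As in [16], group $j$ is observed through a Poisson process $Z_j\mid B_j\sim\mathrm{PoiP}(\gamma_jB_j)$, where $\gamma_j$ is its total sampling effort. We may write

$$
Z_j=\sum_{i\le N_j}\delta_{X_{j,i}},\qquad P_j=B_j/T_j,\qquad N_j\sim\mathrm{Poisson}(\gamma_jT_j),
$$

with all reads and sample sizes independent given $(B_j)$.

We say that *the counts are checkerboard symmetric* if, for every $J$, all positive efforts and every design supported in $[J]$, the law of $X^{\mathbf n}$ given $(N_j=n_j,\ j\in[J])$ is invariant under the swaps $\chi^{(1)}_{j,v}$.

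Call $(B_j)$ a *homogeneous completely random vector* if its values on disjoint sets are independent and, for a nonatomic probability measure $F_0$,

$$
\mathbb E\,e^{-\sum_jt_jB_j(A)}=e^{-F_0(A)\Phi(\mathbf t)}
$$

for all finitely supported $\mathbf t\ge0$. This includes the homogeneous multivariate Poisson Indian buffet processes of [14, Section 5]. It allows arbitrary dependence between the rates of one species in different groups.

By a *Laplace exponent* we mean a function $\psi(t)=d\cdot t+\int_0^\infty(1-e^{-ts})\tau(ds)$, with drift $d\ge0$ and $\int\min(s,1)\tau(ds)<\infty$.

**Theorem 4.1.**

1. **General rates.** *Suppose $R=\infty$ almost surely. The counts are checkerboard symmetric if and only if, jointly in $j$,*
$$
B_j\overset d=\sum_ks_{j,k}\,\delta_{w_{j,k}}+\beta_jP_0, \tag{4.1}
$$
*where $s_{j,k},\beta_j\ge0$ are random and the $w_{j,k}$ are iid $P_0$ given $(P_0,(s_{j,k}),(\beta_j))$.*

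2. **Completely random rates.** *Suppose $(B_j)$ is a homogeneous completely random vector. The counts are checkerboard symmetric if and only if*
$$
\Phi(\mathbf t)=\Psi_0\Big(\sum_j\psi_j(t_j)\Big) \tag{4.2}
$$
*for unbounded Laplace exponents $\Psi_0,\psi_1,\psi_2,\dots$*

Equation (4.2) describes the PHIBP. There is a completely random measure $B_0$ with exponent $F_0(\cdot)\Psi_0$. Given $B_0$, the $B_j$ are independent completely random measures with exponents $B_0(\cdot)\psi_j$. The construction in [16] is the case of zero drifts and Lévy measures with densities. A drift in $\Psi_0$ adds species confined to one group, and a drift in $\psi_j$ adds a multiple of $B_0$ to $B_j$.

The global rates, the conditional independence of the groups and the subordination are all modeling choices in [16]. Here they follow from the symmetry.

**Remark 4.1.** Item 2 needs infinitely many groups. For each finite $J\ge2$ and small $\epsilon>0$, take $\psi_j(t)=\sqrt t$ and $\Psi_0(u)=2\sqrt{\pi u}-\epsilon(1-e^{-u})$. Then (4.2) defines a checkerboard symmetric completely random vector on $J$ groups that is not a PHIBP.

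### 4.2. Doubletons and the Dirichlet process

We read $\mathrm{DP}(\theta P_0)$ as a point mass at a draw from $P_0$ when $\theta=0$, and as $P_0$ itself when $\theta=\infty$.

**Theorem 4.2.** *Let $X$ be partially exchangeable. Suppose that, almost surely, $R=\infty$ and some species occurs in two groups. Then $X$ is both $1$-symmetric and $2$-symmetric if and only if its law is generated by*

$$
P_j\mid P_0,\theta\ \overset{iid}\sim\ \mathrm{DP}(\theta P_0)
$$

*for a random probability measure $P_0$ and a random $\theta\in[0,\infty]$.*

Neither exchangeability of the groups nor a common concentration parameter is assumed. The law of $(P_0,\theta)$ remains free, and a Dirichlet prior on $P_0$ gives the HDP. This hierarchy is also the large-population form of Hubbell's multisite neutral model [13]. When the meta-community is unrestricted, the two swaps are therefore the entire observable content of that model.

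## 5. Extensions

### 5.1. Finitely many groups

Like de Finetti's theorem [8], our representation has a finite form. Call the law of $\mathbf a\circ\Pi$ a *finite franchise* if, given the seating $\Pi$, the dishes of all tables in all groups are exchangeable.

**Proposition 5.1.** *Let a checkerboard symmetric array have $J+L$ groups, $L\geq 1$, and let $K$ be the number of species among $X_{J+1,1},\dots,X_{J+L,1}$. For any design on $[J]$ of total size $n$, the law of $X^{\mathbf n}$ is within $n^2\,\mathbb E[1/K]$ of a finite franchise in total variation.*

### 5.2. Testing the whole hierarchical class

Enumerate the triples $(m_r,m_r',E_r)_{r\ge1}$ in which $m_r,m_r'\ge1$ and $E_r\subset\Omega^{m_r+m_r'}$ is a closed box with rational corners. Let $V_{r,k}$ consist of the first $m_r$ reads of group $2k-1$ and the first $m_r'$ reads of group $2k$. Put

$$
D_{r,k}=\mathbb I\{V_{r,k}\in E_r\}-\mathbb I\{\chi^{(1)}_{2k-1,2k}(V_{r,k})\in E_r\}.
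$$

Fix $\alpha\in(0,1)$ and integers $r_L\to\infty$. With $2L$ groups, reject if

$$
\Big|\sum_{k\le L}D_{r,k}\Big|>\sqrt{2L\log(2^{r+1}/\alpha)}\qquad\text{for some }r\le r_L.
$$

**Proposition 5.2.**

1. **Level.** *Under every hierarchical array and for every $L$, the rejection probability is at most $\alpha$.*

2. **Consistency.** *If the groups are iid, $R=\infty$ almost surely, and the array is not hierarchical, then the rejection probability tends to one.*

No model is fitted. The enumeration serves to prove consistency against every such alternative, and we claim no rate for the power.

## Appendix A. Proofs and discussions

Besides de Finetti's theorem, we use the following standard facts.

- The ranked limiting block frequencies of a paintbox partition recover $p\in\nabla$. The probability of each finite partition is continuous in $p$ for coordinatewise convergence [21, Chapter 2].
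- The Ewens partition with parameter $\theta$ gives probability $\theta^k\prod_i(n_i-1)!/\prod_{i=0}^{n-1}(\theta+i)$ to a partition of $[n]$ with block sizes $n_1,\dots,n_k$. Assigning iid $\nu$ dishes to its blocks gives a sample from $\mathrm{DP}(\theta\nu)$ [9, 21].
- A continuous $\psi$ with $\psi(0)=0$ is a Laplace exponent exactly when $(-1)^{k-1}\psi^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge1$. A finite pointwise limit of Laplace exponents that is continuous at zero is a Laplace exponent [22, Chapter 3].

### A.1. Results in Section 3

**Proof of Proposition 3.1.** We first strengthen the swap. Fix $x\ne y$, a position $(j,i)$, an entry $W'$ of $W$, and a set $I$ of other sampled positions in group $j$. Let $F$ specify all remaining entries of $(X^{\mathbf m},W)$, with those in group $j$ lying outside $\{x,y\}$. Inclusion–exclusion gives

$$
\begin{aligned}
&\mathbb P\big(X_{j,i}=x,\ W'=y,\ X_{j,l}\in\{x,y\}\ \forall l\in I,\ F\big)\\
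&\quad=\sum_{I'\subset I}(-1)^{|I'|}\,\mathbb P\big(X_{j,i}=x,\ W'=y,\ X_{j,l}\notin\{x,y\}\ \forall l\in I',\ F\big).
\end{aligned}\tag{A.1}
$$

Each term on the right concerns the subsample that omits $I\setminus I'$. In that subsample $X_{j,i}$ and $W'$ form a checkerboard. Hence (A.1) is unchanged when $x$ and $y$ are interchanged. The same conclusion is trivial for $x=y$.

List the sampled reads lexicographically as $X_1,\dots,X_M$. After step $t$, the state $(\pi,a,z)$ consists of a seating of the first $t$ positions, admissible dishes, and working values $z$ for the later positions. Initially $z=X^{\mathbf m}$. We maintain the identity

$$
\mathbb P\big(\text{state}=(\pi,a,z),\ W=b\big)=\mathbb P\big(X_{\le t}=b\circ\pi,\ X_{>t}=z,\ W=b^a\big)\tag{A.2}
$$

for all $\pi$, admissible $a$, and $z$. It holds for $t=0$.

Suppose position $t+1$ is in group $j$, where $k-1$ tables are open. Write the working values as $(x,z)$, with $x$ at position $t+1$.

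*Case 1: $x=b_{j,u}$ for some $u<k$.* Seat the read at table $u$ and change nothing else. Then (A.2) for the new state is the same identity as for the old one.

*Case 2: otherwise.* Open table $k$ with dish $x$, obtaining $(\pi',a')$, and put $y=b_{j,k}$. Let $I$ be the set of later positions in group $j$ whose working values lie in $\{x,y\}$. Let $C$ be the class of vectors that agree with $z$ off $I$ and take values in $\{x,y\}$ on $I$. Replace $z$ by a random $z'\in C$, chosen with probability proportional to

$$
\mathbb P\big(X_{\le t}=b\circ\pi,\ X_{t+1}=y,\ X_{>t+1}=z',\ W=b^{a'}\big).\tag{A.3}
$$

The entries of $b\circ\pi$ in group $j$ lie outside $\{x,y\}$. So (A.1), with $W'=W_{j,k}$, shows that the sum of (A.3) over $C$ equals

$$
\sum_{z\in C}\mathbb P\big(X_{\le t}=b\circ\pi,\ X_{t+1}=x,\ X_{>t+1}=z,\ W=b^{a}\big).
$$

By (A.2), this is the total probability being redistributed over $C$. The classes $C$ partition the vectors $z$, and $(\pi',a')$ determines $(\pi,a,x)$. Hence the new state has probability (A.3), which is (A.2) at step $t+1$. Taking $t=M$ proves item 1.

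For item 2, suppose $X_{j,i}=x\notin\{b_{j,1},\dots,b_{j,i}\}$. Before this position is seated, its working value can first change only when a table $k<i$ opens in group $j$ with dish $x$. It then changes to $b_{j,k}$. Later dishes and probes of that group differ from $b_{j,k}$, so the value does not change again, and the read joins table $k$. If the value never changes, the read opens a table with dish $x$. In both cases its dish is $x$. ∎

**The base measure.** Let $X$ be checkerboard symmetric. Use designs with one read in each group beyond $J$. The symmetry then shows that $(X_{v,1})_{v>J}$ is exchangeable conditionally on the first $J$ groups, for every $J\ge0$. Define $P_0$ as the limit of its empirical measures, which does not depend on $J$.

Write $\mathbb P_\nu=\mathbb P(\cdot\mid P_0=\nu)$. For almost every $\nu$, the following hold under $\mathbb P_\nu$.

- The reads $(X_{v,1})_{v>J}$ are iid $\nu$ and independent of the first $J$ groups.
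- The array is partially exchangeable, and is $c$-symmetric if it was so under $\mathbb P$.
- Every read has law $\nu$, and $R$ is the size of the support of $\nu$ when that support is finite.

The first is de Finetti's theorem. The second holds because $P_0$ is a function of the first reads outside any finite set of groups, and the invariances can be checked on countably many events. The third follows from the first two.

**Rounding and compactness.** Let $\phi_k(x)=2^{-k}\lfloor2^kx\rfloor$. A checkerboard of the rounded sample is also a checkerboard of the original sample. The event that the rounded sample has one is invariant under the swap. Hence $\phi_k(X)$ is checkerboard symmetric. Its number of species $R_k$ increases to $R$.

The set $\mathscr Q$ of laws of $(P_0,\mathbf p)$ is weakly compact. Paintbox probabilities are continuous in $\mathbf p$, and $\nu\mapsto\nu^\pi$ is weakly continuous. So the law of a hierarchical sample depends continuously on $Q\in\mathscr Q$, and $\mathscr H_{\mathbf n}$ is weakly compact.

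**Proof of Theorem 3.1, item 1.** Total variation is jointly lower semicontinuous under weak convergence, and $\mathbb E[1/R_k]\to\mathbb E[1/R]$. By the preceding paragraphs, the minimum is attained and it suffices to treat arrays with values in a finite set.

Work under $\mathbb P_\nu$, with a nonzero design supported in $[J]$, and put $m=\lfloor R/2\rfloor$. If some $n_j>m$, then $3\sum_jn_j^2/R>1$ and there is nothing to prove. Otherwise let $\Lambda$ consist of the $m$ rarest species in the support of $\nu$, breaking ties by their tags. Each has mass at most $1/(R-m+1)\le2/R$.

Apply Proposition 3.1 with $m_j=m$ for $j\in[J]$, taking each row of $b$ to be an ordering of $\Lambda$. Since $W$ is iid $\nu$ and independent of $X^{\mathbf m}$, the sample has the same law for every $b$. The right side of (3.3) becomes

$$
\mathbb P_\nu(X^{\mathbf m}=b\circ\pi)\prod_{j}\prod_{k\le|\pi_j|}\frac{\nu\{a_{j,k}\}}{\nu\{b_{j,k}\}}.
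$$

Thus, given $b$ and $\Pi$, the dishes are independent, and $\mathbf a_{j,k}$ has law $\nu$ conditioned to avoid $\{b_{j,1},\dots,b_{j,k-1}\}$. Summing over admissible dishes gives

$$
\mathbb P(\Pi=\pi\mid b)=\frac{\mathbb P_\nu(X^{\mathbf m}=b\circ\pi)}{\prod_j\kappa(b_{j,1},\dots,b_{j,|\pi_j|})},
\qquad
\kappa(y_1,\dots,y_r)=\prod_{k=1}^r\frac{\nu\{y_k\}}{1-\nu\{y_1,\dots,y_{k-1}\}}.\tag{A.4}
$$

Now choose the rows of $b$ independently, with probabilities proportional to $\kappa(y_1,\dots,y_m)$ on the orderings of $\Lambda$. The factors with $k>r$ depend on $y_1,\dots,y_r$ only through the set they form. So the first $r$ probes of a row have law

$$
\kappa(y_1,\dots,y_r)\,V(\{y_1,\dots,y_r\})
$$

for a set function $V\ge0$, which vanishes on sets not contained in $\Lambda$. The factors $\kappa$ cancel against those in (A.4). Writing $S_j$ for the set of species among the $m$ reads of group $j$, we obtain

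$$
\mathbb P(\Pi=\pi)=\mathbb E_\nu\Big[\mathbb I\{\text{the within-group ties of }X^{\mathbf m}\text{ form }\pi\}\prod_{j\le J}V(S_j)\Big].\tag{A.5}
$$

This law is invariant under separate permutations of the positions in each group.

Let $p_j$ list the ranked block sizes of $\Pi_j$, divided by $m$. We pass from $X^{\mathbf n}$ to the hierarchical sample directed by $(\nu,\mathbf p)$ in three steps.

1. Replace each read by its dish. The read $X_{j,i}$ has law $\nu$ and is independent of $b$. By item 2 of Proposition 3.1, it changes with probability at most $2i/R$. The cost in total variation is at most $\sum_jn_j(n_j+1)/R$.

2. Replace the dishes by iid $\nu$ variables independent of $(b,\Pi)$. Table $(j,k)$ costs at most $2(k-1)/R$, and only $k\le n_j$ matters. The cost is at most $\sum_jn_j(n_j-1)/R$.

3. Replace the seating by the paintbox. By (A.5), given $\mathbf p$ the $\Pi_j$ are independent and uniform among partitions with their block sizes. The restriction of $\Pi_j$ to $[n_j]$ therefore arises by drawing without replacement from $m$ balls colored by table. Drawing with replacement gives the paintbox. The cost is at most $\sum_jn_j(n_j-1)/(2m)\le\sum_jn_j^2/R$, since $2m\ge R-1$ and $n_j\le R$.

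The total is at most $3\sum_jn_j^2/R$. The construction is measurable in $\nu$, and integrating over $P_0$ completes the proof. ∎

**Proof of Theorem 3.2.** Suppose $X$ is hierarchical, and condition on $P_0$ and the seating. A $1$-checkerboard is impossible unless both designated reads sit alone. If they do, exchanging them transposes two iid dishes and preserves the checkerboard event. So $X$ is checkerboard symmetric. This direction does not need $R=\infty$.

Conversely, suppose $X$ is checkerboard symmetric. Let $\mathscr Q_k$ be the set of $Q\in\mathscr Q$ that reproduce the law of $(X_{j,i})_{j,i\le k}$. These sets are closed and decreasing. They are nonempty by Theorem 3.1, since $\mathbb E[1/R]=0$. Any element of their intersection represents $X$. This proves item 1.

For item 3, note that $\nu^\rho(E_\pi)=0$ unless $\rho$ refines $\pi$. If $\rho$ splits the $s$th table of $\pi$ into $k_s$ tables, then

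$$
\nu^\rho(E_\pi)=\prod_s\nu(A_s)^{k_s}.\tag{A.6}
$$

For $\rho\ne\pi$, some $k_s\ge2$. Substitution in (3.2) gives (3.4).

In any representation, the $X_{j,1}$ are iid $P_0$ given $P_0$. This identifies $P_0$, which has infinite support because $R=\infty$. A probability measure with infinite support admits infinitely many disjoint sets of positive mass, and their masses tend to zero. So (3.4) determines every $q_\nu(\pi)$. It therefore determines the law of $(P_0,(\Pi_j))$, and hence that of $(P_0,\mathbf p)$. ∎

**Proof of Corollary 3.1.** Under item 2, a new value requires a new table, whose dish is an independent draw from $\nu$. This gives item 1.

Under item 1, take independent copies of the sequence as groups. Condition on all sampled reads except the two to be swapped, and let $D$ be the set of species among the remaining reads of those two groups. On $(\Omega\setminus D)^2$, the conditional law of the pair is a multiple of $\nu\otimes\nu$. Hence the array is checkerboard symmetric. Its first reads are iid $\nu$, so $R=\infty$ and $P_0=\nu$. Apply Theorem 3.2 and keep the first group. ∎

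**Proof of Theorem 3.1, item 2.** Consider any exchangeable partition of $\mathbb N$. Let $h$ be the probability that two given elements share a block, $t$ the probability that three do, and $d$ the probability that three lie in different blocks. By Kingman's representation and Cauchy–Schwarz, $t\ge h^2$. Thus $d=1-3h+2t\ge(1-h)(1-2h)$, which implies

$$
h\ge\tfrac12-d.\tag{A.7}
$$

In a hierarchical array, condition on $(P_0,\mathbf p)$. Let $(h,d)$ refer to the tables of group 1 and $(H,D)$ to its species, and put $S=\sum_xP_0\{x\}^2$. Then $H=S+(1-S)h$ and $D\ge(1-3S)d$.

If $S\le1/6$, then $d\le2D$, and (A.7) gives $H\ge\frac12+\frac S2-2D$. If $S>1/6$, then $S/2-3S^2<0$, and (A.7) applied to species gives $H\ge\frac12-D$. In both cases $H-S/2+3S^2+2D\ge\frac12$. Taking expectations, every hierarchical array satisfies

$$
\begin{aligned}
&\mathbb P(X_{1,1}=X_{1,2})-\tfrac12\,\mathbb P(X_{1,1}=X_{2,1})+3\,\mathbb P(X_{1,1}=X_{2,1},\,X_{3,1}=X_{4,1})\\
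&\qquad+2\,\mathbb P(X_{1,1},X_{1,2},X_{1,3}\text{ distinct})\ \ge\ \tfrac12 .
\end{aligned}\tag{A.8}
$$

Now let the $P_j$ be independent, each uniform on a uniformly chosen pair from $R$ species. By symmetry of the labels, each group satisfies item 1 of Corollary 3.1 with $\nu$ uniform. As in the preceding proof, the array is checkerboard symmetric.

For this array the left side of (A.8) is $\frac12-\frac1{2R}+\frac3{R^2}$, which is at most $\frac12-\frac1{4R}$ when $R\ge12$. The absolute values of the coefficients in (A.8) sum to $13/2$. Hence the distance to $\mathscr H_{\mathbf n}$ is at least $1/(26R)$. ∎

### A.2. Results in Section 4

**Proof of Theorem 4.1, item 1.** Put $\mathbf T=(T_j)_{j\ge1}$. For a bounded measurable $f$, let $\Delta=f(X^{\mathbf n})-f(\chi^{(1)}_{j,v}X^{\mathbf n})$. Symmetry of the counts means that

$$
\mathbb E\Big[\Delta\prod_{u\le J}T_u^{n_u}e^{-\gamma_uT_u}\Big]=0
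$$

for all positive efforts and all $J$ such that $[J]$ contains the support of $\mathbf n$. By uniqueness of Laplace transforms and martingale convergence, this is equivalent to $\mathbb E[\Delta\mid\mathbf T]=0$. Countably many $f$ suffice. So the counts are symmetric exactly when $X$ is almost surely checkerboard symmetric given $\mathbf T$.

Under (4.1), $\mathbf T$ is a function of the weights, so $X$ is hierarchical given $\mathbf T$. This proves sufficiency, without using $R=\infty$.

Conversely, Theorem 3.2 gives a unique conditional law of $(P_0,\mathbf p)$ for almost every $\mathbf T$. This law is measurable in $\mathbf T$. Indeed, the map from $Q$ to the law of the array is continuous, and it is injective on the Borel set of $Q$ under which $P_0$ has infinite support. Its inverse is therefore Borel, by the Lusin–Souslin theorem. Set $s_{j,k}=T_jp_{j,k}$ and $\beta_j=T_j(1-\sum_kp_{j,k})$. ∎

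Two devices in the next proof are familiar from Archimedean copulas. They are the recognition of an additive form from ratios of partial derivatives [11], and the use of arbitrarily many coordinates to obtain complete monotonicity [17].

**Proof of Theorem 4.1, item 2.** Under (4.2), the PHIBP construction has the form (4.1) with $P_0=B_0/B_0(\Omega)$. So the counts are symmetric.

For the converse, we use these consequences of the Lévy–Khintchine formula on finitely many coordinates.

- $\Phi$ is continuous, and smooth in its positive coordinates.
- $(-1)^{k-1}\partial_1\cdots\partial_k\Phi\ge0$, and likewise for any $k$ distinct indices.
- $t_j\mapsto\Phi(\mathbf t)-\Phi(\mathbf t)|_{t_j=0}$ is a Laplace exponent.

Since $T_j>0$ almost surely, we also have $\partial_j\Phi>0$ and $\Phi(t\mathbf e_j)\to\infty$ as $t\to\infty$.

*Step 1: ratios of derivatives.* Fix $j\ne v$ and a set $A$ with $0<F_0(A)<1$. Use the symmetry given $\mathbf T$, with one read in each of $j,v$ and arbitrarily many in the other groups. It gives

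$$
\mathbb E[P_j(A)P_v(A^c)G]=\mathbb E[P_v(A)P_j(A^c)G]
$$

for every bounded function $G$ of $\mathbf T$ and $(P_u)_{u\ne j,v}$. If $t_j=t_j'>0$ and $t_v=t_v'>0$, we may take

$$
G=T_jT_v\exp\Big(-\sum_u\big[t_uB_u(A)+t_u'B_u(A^c)\big]\Big).
$$

Independence over $A$ and $A^c$ then yields $\partial_j\Phi(\mathbf t)\,\partial_v\Phi(\mathbf t')=\partial_v\Phi(\mathbf t)\,\partial_j\Phi(\mathbf t')$. Hence $r_{jv}=\partial_j\Phi/\partial_v\Phi$ depends only on $(t_j,t_v)$.

*Step 2: the additive form.* For distinct indices, $r_{jv}r_{vu}=r_{ju}$. Put $g_j(t)=r_{j1}(t,1)$ for $j\ge2$, and $g_1(t)=r_{12}(t,1)g_2(1)$. Then

$$
r_{jv}(s,t)=g_j(s)/g_v(t).
$$

To check this, use $1$ as the intermediate index when $j,v\ge2$. Next use $2$ for the pairs $(1,v)$ with $v\ge3$, and finally use $3$ for the pair $(1,2)$.

On $(0,1]$, the function $g_j(t)$ is bounded by a multiple of $\partial_j\Phi(t\mathbf e_j+\mathbf e_v)$, which is integrable. Define $\psi_j(t)=\int_0^tg_j$. In the coordinates $u_j=\psi_j(t_j)$, $j\in[J]$, all first partial derivatives of $\Phi$ agree on an open box. So $\Phi=\Psi_0(\sum_ju_j)$ there, with $\Psi_0$ smooth and increasing.

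By continuity this identity extends to zero coordinates, with $\Psi_0(0)=0$, and the functions obtained for different $J$ agree. Suppose $\psi_j(\infty)$ were finite. It would be interior to the domain of $\Psi_0$, and $\Phi(t\mathbf e_j)$ would be bounded. Hence every $\psi_j$ is unbounded, and so is $\Psi_0$.

*Step 3: the outer function.* We have

$$
\partial_1\cdots\partial_k\Phi=\Psi_0^{(k)}\Big(\sum_{j\le k}\psi_j(t_j)\Big)\prod_{j\le k}g_j(t_j)
$$

on $(0,\infty)^k$. Thus $(-1)^{k-1}\Psi_0^{(k)}\ge0$ on $(0,\infty)$ for all $k$. So $\Psi_0$ is a Laplace exponent, with drift $d_0$ and Lévy measure $\tau_0$, say.

*Step 4: the inner functions.* Write $\Psi_0'(u)=\int e^{-u\lambda}\mu(d\lambda)$, where $\mu=d_0\delta_0+\lambda\tau_0(d\lambda)$. Zero lies in the support of $\mu$, since otherwise $\Psi_0$ would be bounded. Hence the probability measures proportional to $e^{-u\lambda}\mu(d\lambda)$ converge to $\delta_0$ as $u\to\infty$. It follows that $\Psi_0'(u+y)/\Psi_0'(u)\to1$ for each $y\ge0$. By bounded convergence,

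$$
\frac{\Psi_0(u+\psi_j(t))-\Psi_0(u)}{\Psi_0'(u)}\longrightarrow\psi_j(t).
$$

Taking $u=\psi_v(t_v)$ with $v\ne j$ shows that the left side is a Laplace exponent in $t$. Its limit $\psi_j$ is continuous at zero, so it is one too. ∎

**Details for Remark 4.1.** The density $\eta(s\mid\lambda)=\lambda(4\pi s^3)^{-1/2}e^{-\lambda^2/(4s)}$ has Laplace transform $e^{-\lambda\sqrt t}$. Integrate $\prod_{j\le J}\eta(s_j\mid\lambda)$ against the signed measure $\lambda^{-3/2}d\lambda-\epsilon\delta_1$. With $y=\sum_j1/(4s_j)$, the result is

$$
\prod_{j\le J}(4\pi s_j^3)^{-1/2}\Big[\tfrac12\,\Gamma\big(\tfrac{2J-1}4\big)\,y^{-(2J-1)/4}-\epsilon e^{-y}\Big].
$$

For small $\epsilon$ this is positive everywhere, and it is a Lévy density with the stated exponent.

Given the sample sizes, the likelihood of the reads is proportional to $\prod_l|\partial^{\mathbf n_l}\Phi(\boldsymbol\gamma)|$, where $\mathbf n_l$ is the count vector of species $l$. If $n_j=n_v=0$, then (4.2) gives $\partial^{\mathbf n+\mathbf e_j}\Phi/\partial^{\mathbf n+\mathbf e_v}\Phi=\psi_j'(\gamma_j)/\psi_v'(\gamma_v)$. A swap therefore preserves the likelihood.

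Finally, ratios of first derivatives determine the $\psi_j$ up to a common factor, and hence determine $\Psi_0$ up to rescaling its argument. This $\Psi_0$ is not a Laplace exponent, because its representing measure has a negative atom. ∎

**Proof of Theorem 4.2.** By Theorem 3.2 we may assume that $X$ is hierarchical, and we work under $\mathbb P_\nu$. The measure $\nu$ has infinite support. It also has an atom, since otherwise no species would be shared.

*Step 1: the second swap as a condition on tables.* Take any design $\mathbf n$ and add two reads to each of groups $j$ and $v$. For $e,e'\in\{1,2\}$, let $q(\rho;e,e')$ be the probability that the original reads have seating $\rho$ and the added reads sit only at new tables, occupying $e$ of them in group $j$ and $e'$ in group $v$.

On the event that the added reads form a $2$-checkerboard with species $(x,y)$, the law of $(x,y,X^{\mathbf n})$ is

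$$
\sum_\rho\Big[q(\rho;1,1)+\nu\{x\}q(\rho;2,1)+\nu\{y\}q(\rho;1,2)+\nu\{x\}\nu\{y\}q(\rho;2,2)\Big]\nu(dx)\,\nu(dy)\,\nu^\rho(dz).
$$

Put $\Delta(\rho)=q(\rho;2,1)-q(\rho;1,2)$. Then $2$-symmetry says that, on this event,

$$
(\nu\{x\}-\nu\{y\})\sum_\rho\Delta(\rho)\,\nu(dx)\,\nu(dy)\,\nu^\rho(dz)=0.\tag{A.9}
$$

For independent Ewens partitions with a common parameter, $\Delta=0$. The same holds for their mixtures, which proves sufficiency.

Conversely, assume (A.9). Let $x$ be an atom of maximal mass. There are finitely many such atoms, so we can choose disjoint sets $A_0,A_1,\dots$ of positive mass that avoid all of them. Integrate (A.9) over $\{x\}\times A_0\times E_\pi$. By (A.6),

$$
\sum_{\rho\text{ refines }\pi}\Delta(\rho)\prod_s\nu(A_s)^{k_s}=0.
$$

Induction from the finest seating gives $\Delta(\pi)=0$ for all $\pi$.

*Step 2: a common parameter.* Let $\varepsilon_v$ indicate that reads 1 and 2 of group $v$ share a table. Taking $n_j=n_v=0$ in $\Delta=0$ shows that $(\varepsilon_v)$ is exchangeable. Let $h$ be its limiting average. It is measurable with respect to $\mathscr G_j=\sigma(\Pi_u:u\ne j)$, for every $j$.

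Let $U_e$ be the event that the first $n_j$ reads of group $j$ have a specified seating and the next two sit only at new tables, occupying $e$ of them. Taking $n_v=0$ in $\Delta=0$ gives

$$
\mathbb E[\mathbb I_{U_2}\,\varepsilon_v\,\mathbb I_F]=\mathbb E[\mathbb I_{U_1}(1-\varepsilon_v)\,\mathbb I_F]
$$

for each cylinder event $F\in\mathscr G_j$ and all large $v$. Averaging over $v$ replaces $\varepsilon_v$ by $h$.

Given $\mathscr G_j$, the partition $\Pi_j$ is exchangeable. Its conditional partition probability function $f$ therefore satisfies

$$
h\,f(\mathbf k,1,1)=(1-h)\,f(\mathbf k,2)\tag{A.10}
$$

for every list $\mathbf k$ of block sizes, including the empty list.

*Step 3: solving (A.10).* The Ewens law with $\theta=(1-h)/h$ is a solution, and we show that it is the only one. If $h=1$, then $f(1,1)=0$ and there is a single block.

For $h<1$, put $\zeta=h/(1-h)$. Let $\delta$ be the difference of two solutions that agree on partitions of $[m-1]$, where $m\ge2$. Sampling consistency gives $(m-1)\delta(2,1^{m-2})+\delta(1^m)=0$. By (A.10) this reads $((m-1)\zeta+1)\,\delta(1^m)=0$, so $\delta(1^m)=0$.

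Suppose now that $\delta$ vanishes on partitions of $[m]$ with more than $\ell$ blocks, where $\ell<m$. By (A.10), it vanishes on those with $\ell$ blocks and some block of size 2. For $r\ge2$, and a list $\mathbf k$ of length $\ell-1$ and sum $m-1-r$, consistency gives

$$
\delta(\mathbf k,r+1)=-\sum_{i<\ell}\delta(\mathbf k+\mathbf e_i,r)-\delta(\mathbf k,r,1).
$$

Induction on $r$ shows that $\delta$ vanishes on all partitions with $\ell$ blocks, since each has a block of size at least 2. Descending in $\ell$, and then ascending in $m$, proves uniqueness.

Thus, given $P_0$ and all the other partitions, each $\Pi_j$ is Ewens with parameter $\theta$. The partitions are therefore iid given $(P_0,\theta)$. Assigning iid $P_0$ dishes gives the stated Dirichlet processes. ∎

### A.3. Results in Section 5

**Proof of Proposition 5.1.** A finite franchise is specified by one permutation-invariant measure on the dishes of each seating, with total mass one. These laws form a weakly compact convex set. By rounding, we may therefore assume a finite set of values.

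Condition on $U=(X_{J+l,1})_{l\le L}$. The bound is trivial if $K<n$. Otherwise choose $n$ distinct probes uniformly from the $K$ species in $U$, and let $W_{j,k}$ be the first entry of $U$ equal to $b_{j,k}$. With these positions fixed, apply Proposition 3.1 to the law conditioned on the other entries of $U$. That law is still checkerboard symmetric on the remaining groups.

Under it, $W$ is exchangeable given the sample. So (3.3) is invariant under permutations of the dishes whenever no dish is a probe. If some dish is a probe, permute all the dishes uniformly at random. The result is a finite franchise.

If the sample contains no probe, item 2 of Proposition 3.1 shows that it equals $\mathbf a\circ\Pi$, and then no dish is a probe. Given $U$, the probes are independent of the sample. The sample therefore contains a probe with probability at most $n^2/K$. Averaging over $U$ completes the proof. ∎

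**Proof of Proposition 5.2.** Fix $r$. Under a hierarchical array, swapping within the $k$th pair preserves the joint law and changes only the sign of $D_{r,k}$. Given their absolute values, the nonzero $D_{r,k}$ therefore have independent fair signs. Hoeffding's inequality bounds the probability of the $r$th rejection event by $\alpha2^{-r}$. Summing over $r$ gives item 1.

Under the hypotheses of item 2, Theorem 3.2 shows that some swap fails to preserve the law. Since the groups are iid, it already fails for a sample from groups 1 and 2. Rational boxes determine probability measures, so $\mathbb E D_{r,1}\ne0$ for some $r$. By the law of large numbers, the corresponding sum grows linearly in $L$, while its threshold has order $\sqrt L$. ∎

## References

[1] Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.* 32, 487–500.

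[2] Bassetti, F., Casarin, R. and Rossini, L. (2020). Hierarchical species sampling models. *Bayesian Anal.* 15, 809–838.

[3] Bassetti, F. and Ladelli, L. (2019). Clustering structure for species sampling sequences with general base measure. arXiv:1908.10727.

[4] Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76, 633–642.

[5] Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019). Distribution theory for hierarchical processes. *Ann. Statist.* 47, 67–92.

[6] Catalano, M. and Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.

[7] Connor, E. F. and Simberloff, D. (1979). The assembly of species communities: chance or competition? *Ecology* 60, 1132–1140.

[8] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

[9] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

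[10] Franzolini, B., Lijoi, A., Prünster, I. and Rebaudo, G. (2025). Multivariate species sampling models. arXiv:2503.24004.

[11] Genest, C. and MacKay, R. J. (1986). Copules archimédiennes et familles de lois bidimensionnelles dont les marges sont données. *Canad. J. Statist.* 14, 145–159.

[12] Hansen, B. and Pitman, J. (2000). Prediction rules for exchangeable sequences related to species sampling. *Statist. Probab. Lett.* 46, 251–256.

[13] Harris, K., Parsons, T. L., Ijaz, U. Z., Lahti, L., Holmes, I. and Quince, C. (2017). Linking statistical and ecological theory: Hubbell's unified neutral theory of biodiversity as a hierarchical Dirichlet process. *Proc. IEEE* 105, 516–529.

[14] James, L. F. (2017). Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Ann. Statist.* 45, 2016–2045.

[15] James, L. F. (2025). Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. arXiv:2508.18668.

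[16] James, L. F., Lee, J. and Pandey, A. (2025). Poisson hierarchical Indian buffet processes, with indications for microbiome species sampling models. arXiv:2502.01919.

[17] Kimberling, C. H. (1974). A probabilistic interpretation of complete monotonicity. *Aequationes Math.* 10, 152–164.

[18] Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* 18, 374–380.

[19] Lauritzen, S. L. (2003). Rasch models with exchangeable rows and columns. In *Bayesian Statistics 7*. Oxford University Press.

[20] Lo, A. Y. (1991). A characterization of the Dirichlet process. *Statist. Probab. Lett.* 12, 185–187.

[21] Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875. Springer.

[22] Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

[23] Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* 101, 1566–1581.
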